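\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sL}{\mathsf L}
\newcommand{\sP}{\mathsf P}
\newcommand{\Pa}{\mathsf P_{\mathrm a}}
\newcommand{\Pb}{\mathsf P_{\mathrm b}}
\newcommand{\Ph}{\widehat{\mathsf P}}
\newcommand{\sT}{\mathsf T}
\newcommand{\sM}{\mathsf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Preconditioning Gaussian ANOVA systems in nonlocal denoising: Sharp worst-case bounds and uniform conditioning by mean-shift aggregation}
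\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlocal denoising with a Gaussian ANOVA kernel leads to dense shifted graph Laplacians. Miniguano-Trujillo, Pearson, and Goddard precondition them by a deflated Jacobi method, whose spectrum they enclose in terms of unknown eigenvalues of the undeflated one. We give explicit bounds for every eigenvalue. They assume only that each window has at most $d$ features, each ranging over at most $R\ge1$ kernel widths. For $d\ge3$ and $0<\eps<1/2$, we show that, in exact arithmetic and in the worst case over feature points and starting vectors, the number of conjugate gradient steps needed for relative error $\eps$ has order
\[
R^d+\frac{\log(1/\eps)}{\log\big(2+R^{-d}\log(1/\eps)\big)} .
\]
The constants depend only on $d$. We then construct a diagonal plus low-rank preconditioner by aggregating pixels after half a mean-shift step. With exact kernel products, it gives a condition number below $3$ for all data and all parameters. Its rank is bounded independently of the number of pixels and, for fixed $d$ and a fixed number of windows, has the optimal worst-case order $R^d$.
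\end{abstract}

\section{Introduction}

Nonlocal filters restore a pixel from other pixels whose surroundings look similar \cite{BCM}. Their quadratic variational form \cite{GO} requires the solution of
\begin{equation}\label{eq:system}
Au=(\lambda I+\mu L)u=\lambda f,
\end{equation}
where $f\in\R^n$ is the noisy image, $\lambda,\mu>0$, and $L$ is the Laplacian of a complete weighted graph on the pixels. When $\lambda$ is learned by bilevel optimization \cite{DDM}, the system is solved many times with the same $L$.

Miniguano-Trujillo, Pearson, and Goddard \cite{MPG} take the weights from an ANOVA kernel, an average of $\sL$ Gaussian kernels on windows of at most three features. Products with $L$ can then be evaluated by the Nonequispaced Fast Fourier Transform (NFFT); see also \cite{APSV}. They split off the constant eigenvector of $A$ and apply the conjugate gradient method (CG) to the remaining block, with a projected diagonal preconditioner $\sP$. Their main spectral result \cite[Lemma 4.11]{MPG} states that the eigenvalues $\vartheta_k$ of the preconditioned block satisfy
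\begin{equation}\label{eq:old}
\theta_2-\frac{\lambda}{\lambda+\mu\min_i\eta_i}\le\vartheta_k\le\theta_n\le2 .
\end{equation}
Here $\theta_1\le\dots\le\theta_n$ are the eigenvalues of $\sP^{-1}A$, and the $\eta_i$ are the vertex degrees.

Since $\theta_2$ is unknown, \eqref{eq:old} does not bound the number of iterations in advance. Suppose that each window has at most $d$ features, each ranging over at most $R$ kernel widths. Bounding all weights below by the smallest one gives $\vartheta_1\ge e^{-dR^2}$, and hence an iteration bound that is exponential in $R^2$. We determine the true worst-case behavior of the method, and we construct a preconditioner whose quality does not depend on $R$.

Several lines of work are related. Spectra of normalized kernel Laplacians are well understood asymptotically for random samples \cite{vLBB,CW}, whereas our points are arbitrary. Nystr\"om-type preconditioners \cite{DEFTW,ZXHCX} are designed for shifted kernel matrices rather than Laplacians, and the one tested in \cite{MPG} performed poorly. Fast randomized sparsifiers and solvers for kernel graphs are given in \cite{ACSS,BIKSZ}. These pass to a sparse Laplacian on all $n$ vertices. Our construction is deterministic, and the only nondiagonal matrix it inverts has order bounded independently of $n$. Its algebraic form is that of two-level aggregation \cite{NN} and is close to the Steiner preconditioners of \cite{KM}; grids in feature space are also used in the bilateral solver \cite{BP}. What is new is a choice of aggregates that works for every point set. It combines the mean-shift map \cite{FH} with Minty's parametrization of monotone maps \cite{Minty}.

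Our results, all for exact arithmetic and exact kernel products, are the following.
\begin{itemize}
\item For the preconditioners of \cite{MPG}, every eigenvalue satisfies $\vartheta_k\ge\frac12\exp(-16dR^2k^{-2/d})$, and $\sum_k|1-\vartheta_k|\le3(2eR)^d$ (Theorem \ref{th:spectrum}). Neither bound involves $n$, $\sL$, $\lambda$, or $\mu$. The exponent $R^2k^{-2/d}$ has the best possible order (Proposition \ref{prop:pairs}).
\item For $d\ge3$, the worst relative error of deflated Jacobi CG after $t$ steps lies between $\min\{\frac12,(cR^d/t)^t\}$ and $(CR^d/t)^t$, where $c$ and $C$ depend only on $d$ (Theorem \ref{th:cg}). For the window size of \cite{MPG} and a fixed tolerance below $1/2$, the worst-case iteration count therefore has order $R^3$.
\item For every $0<h<1/2$ there is an explicit preconditioner $\sM$, diagonal plus rank at most $\sL\lceil\sqrt dR/h\rceil^d$, such that the spectrum of $\sM^{-1}A$ lies in $[1-2h,1+\sqrt2h]$ (Theorem \ref{th:uniform}). For every $h>0$ the condition number is at most $26e^{h^2}$. For fixed $d$ and $\sL$, this relation between rank and condition number is optimal in the worst case, up to constants in the exponent and the prefactor (Proposition \ref{prop:rank}).
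\end{itemize}
Worst cases are taken over arbitrary feature points and, for CG, arbitrary starting vectors. We do not claim that the extremal configurations arise from the patches of a grayscale image.

Section \ref{sec:prelim} sets up the problem. Section \ref{sec:spectrum} bounds the eigenvalues, and Section \ref{sec:cg} treats CG. The new preconditioner is built in Section \ref{sec:new}, and Section \ref{sec:conc} concludes.

\subsection{Notation and concepts}

We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the vector of ones, and $x_+=\max\{x,0\}$. The Loewner order is $\preceq$, and $\|u\|_B^2=u^\top Bu$ for $B\succeq0$. The spectrum of a matrix is $\Sigma(\cdot)$, and real eigenvalues are listed in increasing order with multiplicity. For positive definite $\sM$ and $A$, the condition number $\kappa(\sM^{-1}A)$ is the ratio of the extreme eigenvalues of $\sM^{-1}A$. Logarithms are natural.

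\section{Preliminaries on the nonlocal system}\label{sec:prelim}

\subsection{The kernel}

Fix integers $d,\sL\ge1$ and a real number $R\ge1$. An \emph{instance} consists of an integer $n\ge2$, numbers $\lambda,\mu>0$, and points
\[
x_{\ell,i}\in[0,R]^d,\qquad 1\le\ell\le\sL,\quad1\le i\le n,
\]
which need not be distinct. In the application, $x_{\ell,i}$ is the $\ell$th feature window of pixel $i$, divided by the kernel width $\sigma$, translated, and padded with zeros if it has fewer than $d$ entries. Put
\[
K_\ell=\big(e^{-\|x_{\ell,i}-x_{\ell,j}\|^2}\big)_{i,j},\qquad D_\ell=\diag(K_\ell\one),\qquad L_\ell=D_\ell-K_\ell,
\]
and let $K,D,L$ be the averages of these matrices over $\ell$. The matrices $K_\ell$ and $K$ are positive semidefinite with unit diagonal, and $\|u\|_L^2=\frac12\sum_{i,j}K_{ij}(u_i-u_j)^2$. The weight matrix of \cite{MPG} is $K-I$, which has the same Laplacian $L$. We write $\delta_i=D_{ii}=1+\eta_i$ and
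\[
\tau=\tr D^{-1}=\sum_i\delta_i^{-1}.
\]
The number $\tau$ is known as a similarity-sensitive diversity index \cite{LC,Zhang}.

In all our examples every window carries the same points, so the examples are valid for every $\sL$.

\subsection{Deflated diagonal preconditioners}

Let $\Pa=\lambda I+\mu(D-I)$ be the Jacobi preconditioner, and let $\Ph=\lambda I+\mu D$. Diagonal dominance and the identity $A=\Ph-\mu K$ give
\begin{equation}\label{eq:basic}
A\preceq2\Pa,\qquad A\preceq\Ph .
\end{equation}
We call a diagonal matrix $\sP$ \emph{admissible} if $\Pa\preceq\sP\preceq\Ph$. The other diagonal preconditioner of \cite{MPG}, the matrix $\Pb$ of Euclidean row norms of $A$, is admissible because
\[
(\Pa)_{ii}^2\le(\Pb)_{ii}^2\le(\Pa)_{ii}^2+\mu^2\eta_i\le\big((\Pa)_{ii}+\mu\big)^2 .
\]
So is its simplified variant in \cite{MPG}, which lies between $\Pa$ and $\Pb$.

Let the columns of $V$ form an orthonormal basis of $\one^\perp$. The method of \cite{MPG} is CG for the matrix $V^\top AV$ with approximate inverse $V^\top\sP^{-1}V$. The preconditioned matrix is
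\[
\sT=(V^\top\sP^{-1}V)(V^\top AV).
\]
The nonorthogonal basis of $\one^\perp$ also considered there gives a similar matrix. We denote the eigenvalues of $\sT$ by $\vartheta_1,\dots,\vartheta_{n-1}$ and those of $\sP^{-1}A$ by $\theta_1,\dots,\theta_n$. Classical eigenvalue inequalities already refine \eqref{eq:old}.

\begin{lemma}\label{lem:interlace}
For admissible $\sP$ we have $\theta_k\le\vartheta_k\le\theta_{k+1}$ for $1\le k<n$, and $\vartheta_1\ge\theta_1+\theta_2-\frac\lambda n\tr\sP^{-1}$.
\end{lemma}

\begin{proof}
The symmetric matrix $H=A^{1/2}\sP^{-1}A^{1/2}$ has eigenvalues $\theta_k$. Since $A\one=\lambda\one$, we have $A^{1/2}V=V(V^\top AV)^{1/2}$, so $\sT$ is similar to $V^\top HV$. The first claim is Cauchy's interlacing theorem. Ky Fan's minimum principle, applied to $\one/\sqrt n$ and a unit minimizer of $u^\top Hu$ on $\one^\perp$, gives $\theta_1+\theta_2\le\frac\lambda n\tr\sP^{-1}+\vartheta_1$.
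\end{proof}

\section{Explicit bounds for the spectrum}\label{sec:spectrum}

For $h>0$, let $m_\ell(h)$ be the least number of classes in a partition of the pixels such that $\|x_{\ell,i}-x_{\ell,j}\|\le h$ within each class. Let $m(h)$ be the average of $m_\ell(h)$ over $\ell$. Cutting $[0,R]^d$ into equal cubes shows that
\begin{equation}\label{eq:cover}
m(h)\le\lceil\sqrt dR/h\rceil^d .
\end{equation}
Let $\nu_1,\dots,\nu_n\in[0,1]$ be the eigenvalues of $D^{-1}L$. We count the small ones by a trace, as in the Birman--Schwinger method. This is why the average of the $m_\ell(h)$ appears rather than their sum.

\begin{lemma}\label{lem:count}
Let $h>0$ and $m=m(h)$. Then $\tau\le e^{h^2}m$, and
\[
\nu_k\ge\frac{k-m}{k-m+me^{h^2}}\qquad\text{for }m<k\le n .
\]
\end{lemma}

\begin{proof}
Take an optimal partition for each window. Let $(F_\ell)_{ij}$ be $1$ if $i$ and $j$ share a class of the $\ell$th partition, and $0$ otherwise. Put $S_\ell=\diag(F_\ell\one)$, and let $F$ and $S$ be the averages over $\ell$. Then $F$ is positive semidefinite with unit diagonal, and $K_{ij}\ge e^{-h^2}F_{ij}$ for all $i,j$. Therefore
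\[
D\succeq e^{-h^2}S,\qquad L\succeq e^{-h^2}(S-F).
\]
Since $\tr S_\ell^{-1}=m_\ell(h)$, convexity of $1/x$ gives $\tr S^{-1}\le m$. This proves the bound on $\tau$.

We may assume $\nu_k<1$. Put $s=\nu_k/(1-\nu_k)$. On a subspace of dimension $k$ we have $\|u\|_L^2\le\nu_k(\|u\|_L^2+\|u\|_K^2)$, that is, $\|u\|_L^2\le s\|u\|_K^2$. On that subspace,
\[
u^\top Su\le u^\top(F+se^{h^2}K)u .
\]
The positive semidefinite matrix $S^{-1/2}(F+se^{h^2}K)S^{-1/2}$ thus has at least $k$ eigenvalues in $[1,\infty)$. Its trace is $(1+se^{h^2})\tr S^{-1}$. Hence $k\le(1+se^{h^2})m$, which rearranges to the claim.
\end{proof}

\begin{theorem}\label{th:spectrum}
For every instance, every admissible $\sP$, and $1\le k<n$,
\begin{equation}\label{eq:each}
\vartheta_k\ge\tfrac12\exp\big(-16dR^2k^{-2/d}\big),\qquad\vartheta_{n-k}\le1+\frac{2\tau}{k}.
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
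\sum_{k=1}^{n-1}|1-\vartheta_k|\le3\tau,\qquad\tau\le(2eR)^d .
\end{equation}
\end{theorem}

\begin{proof}
Since $\sP\preceq\Ph$ and $L\preceq D$, every $u\ne0$ satisfies
\[
\frac{\|u\|_A^2}{\|u\|_\sP^2}\ge\frac{\lambda\|u\|^2+\mu\|u\|_L^2}{\lambda\|u\|^2+\mu\|u\|_D^2}\ge\frac{\|u\|_L^2}{\|u\|_D^2}.
\]
The min--max principle and Lemma \ref{lem:interlace} give $\vartheta_k\ge\theta_k\ge\nu_k$.

For $k\ge2$, take $p=\lfloor(k/2)^{1/d}\rfloor\ge k^{1/d}/4$ and $h=\sqrt dR/p$. Then $m(h)\le k/2$ by \eqref{eq:cover}, and Lemma \ref{lem:count} yields
\begin{equation}\label{eq:nu}
\nu_k\ge(1+e^{h^2})^{-1}\ge\tfrac12\exp\big(-16dR^2k^{-2/d}\big).
\end{equation}
For $k=1$, use $e^{-dR^2}\le K_{ij}\le1$. This gives $V^\top AV\succeq(\lambda+\mu ne^{-dR^2})I$ and $\sP\preceq(\lambda+\mu n)I$, so $\vartheta_1\ge e^{-dR^2}$.

For the upper bound, number the pixels so that $\delta_1\le\dots\le\delta_n$. The $i$th diagonal entry of $\Pa^{-1}\Ph$ is at most $1+1/\eta_i$. By \eqref{eq:basic} and the min--max principle,
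\[
\vartheta_{n-k}\le\theta_{n+1-k}\le1+\min\{1,1/\eta_k\}\le1+2/\delta_k\le1+2\tau/k .
\]
This also gives $\sum_k(\vartheta_k-1)_+\le2\tau$. On the other side,
\[
\sum_k(1-\vartheta_k)_+\le\sum_k(1-\nu_k)=\tr(D^{-1}K)=\tau .
\]
Finally, Lemma \ref{lem:count} with $h=\sqrt d$ gives $\tau\le e^d\lceil R\rceil^d\le(2eR)^d$.
\end{proof}

A regular grid shows that the first exponent in \eqref{eq:each} has the right order for every $k$.

\begin{proposition}\label{prop:pairs}
For every $k\ge1$ there is an instance such that, for all admissible $\sP$,
\[
\vartheta_k\le\eps_k:=2^{d+4}\exp\big(-R^2k^{-2/d}\big).
\]
\end{proposition}

\begin{proof}
Let $s=Rk^{-1/d}$ and $\lambda=\mu e^{-s^2}$. Place two pixels at each point of $s\{0,\dots,\lfloor k^{1/d}\rfloor\}^d$. There are more than $k$ pairs. If $s<1$, then $\eps_k>2$ and there is nothing to prove. If $s\ge1$, the total weight from a pixel to the other pairs is at most
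\[
2\sum_{z\in\Z^d\setminus\{0\}}e^{-s^2\|z\|^2}\le2e^{1-s^2}\sum_{z\in\Z^d}e^{-\|z\|^2}\le2^{d+1}e^{1-s^2}.
\]
Consequently,
\begin{equation}\label{eq:pairs}
\|u\|_A^2\le\mu(1+2^{d+2}e)e^{-s^2}\|u\|^2\le\mu\eps_k\|u\|^2\quad\text{if $u$ is constant on each pair.}
\end{equation}
All $\eta_i\ge1$, so $\sP\succeq\mu I$. Hence $\vartheta_k\le\theta_{k+1}\le\eps_k$.
\end{proof}

\section{Worst-case convergence of conjugate gradients}\label{sec:cg}

Write $\|\cdot\|_*$ for the energy norm of $V^\top AV$. The matrix $\sT$ is self-adjoint for the associated inner product. After $t$ steps, the CG error $e_t$ satisfies
\begin{equation}\label{eq:cg}
\|e_t\|_*=\min\{\|p(\sT)e_0\|_*:\ \deg p\le t,\ p(0)=1\}.
\end{equation}
Let $E_t$ be the supremum of $\|e_t\|_*/\|e_0\|_*$, with $\sP=\Pa$, over all instances with the given $d,\sL,R$ and all $e_0\neq0$.

\begin{theorem}\label{th:cg}
Let $d\ge3$. There are $c,C>0$, depending only on $d$, such that for all $R\ge1$, $\sL\ge1$, and $t\ge1$,
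\[
\min\Big\{\frac12,\Big(\frac{cR^d}{t}\Big)^t\Big\}\le E_t\le\Big(\frac{CR^d}{t}\Big)^t .
\]
The upper bound also holds for every other admissible $\sP$.
\end{theorem}

\begin{corollary}
For $d\ge3$ and $0<\eps<1/2$, the least $t$ with $E_t\le\eps$ equals
\[
R^d+\frac{\log(1/\eps)}{\log\big(2+R^{-d}\log(1/\eps)\big)}
\]
up to factors depending only on $d$.
\end{corollary}

\begin{proof}
Put $x=t/R^d$ and $y=R^{-d}\log(1/\eps)$. By Theorem \ref{th:cg}, the condition $x\log(x/C)\ge y$ is sufficient for $E_t\le\eps$, and $x\log(x/c)\ge y$ is necessary. For fixed $a>0$, the positive root of $x\log(x/a)=y$ is continuous in $y\ge0$, equals $a$ at $y=0$, and is asymptotic to $y/\log y$. It is therefore comparable to $1+y/\log(2+y)$.
\end{proof}

The next four subsections prove Theorem \ref{th:cg}.

\subsection{The upper bound}

We use Winther's choice of polynomial \cite{Winther}. If $t\ge n-1$, the error is zero. Otherwise, let $\xi_1,\dots,\xi_t$ be the $t$ eigenvalues of $\sT$ farthest from $1$, and put $p(x)=\prod_j(1-x/\xi_j)$. Every remaining eigenvalue $\xi$ satisfies $|\xi_j-\xi|\le2|1-\xi_j|$. By the arithmetic--geometric mean inequality and \eqref{eq:sum},
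\[
\frac{\|e_t\|_*}{\|e_0\|_*}\le\prod_{j=1}^t\frac{2|1-\xi_j|}{\xi_j}\le e^{\Psi}\Big(\frac{6\tau}{t}\Big)^t,\qquad\Psi=\sum_k\Big(\log\frac1{\vartheta_k}\Big)_+ .
\]
For $x>0$ we have $(\log\frac1x)_+\le2(1-x)_++(\log\frac1{2x})_+$. By \eqref{eq:sum}, at most $6\tau$ eigenvalues lie below $1/2$. Theorem \ref{th:spectrum} thus gives
\[
\Psi\le6\tau+16dR^2\sum_{1\le k\le6\tau}k^{-2/d}\le6\tau+\frac{16d^2}{d-2}R^2(6\tau)^{1-2/d}\le C_1R^d,
\]
with $C_1$ depending only on $d$. This is the only use of $d\ge3$. For $t\ge C_1R^d$ the relative error is at most $(6e\tau/t)^t$. For smaller $t$ it is at most $1\le(C_1R^d/t)^t$. The upper bound follows with $C=\max\{C_1,6e(2e)^d\}$.

\subsection{From separated eigenvalues to slow convergence}

For a finite set $\Xi\subset(0,\infty)$ and $\xi\in\Xi$, let
\[
l_\xi=\prod_{\xi'\in\Xi\setminus\{\xi\}}\frac{\xi'}{\xi'-\xi}
\]
be the value at $0$ of the Lagrange basis polynomial. The following bound is due to Greenbaum \cite{Greenbaum}.

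\begin{lemma}\label{lem:lagrange}
If $\Xi\subset\Sigma(\sT)$ has more than $t$ elements, then some $e_0\ne0$ satisfies $\|e_t\|_*\ge\|e_0\|_*/\sum_\xi|l_\xi|$.
\end{lemma}

\begin{proof}
Let $\Lambda=\sum_\xi|l_\xi|$ and $e_0=\sum_\xi|l_\xi|^{1/2}v_\xi$, where $v_\xi$ is an eigenvector for $\xi$ with $\|v_\xi\|_*=1$. Then $\|e_0\|_*^2=\Lambda$. Every $p$ in \eqref{eq:cg} satisfies $1=\sum_\xi l_\xi p(\xi)$. By Cauchy--Schwarz, $1\le\Lambda\sum_\xi|l_\xi|p(\xi)^2=\Lambda\|p(\sT)e_0\|_*^2$.
\end{proof}

We shall not prescribe the eigenvalues of our examples. It is enough to bound their logarithmic energy.

\begin{lemma}\label{lem:select}
Let $y_1<\dots<y_{4N}$ be eigenvalues of $\sP^{-1}A$ with $y_{4N}-y_1\le b$ and
\[
\sum_{i\ne j}\log\frac b{|y_i-y_j|}\le\mathcal EN^2 .
\]
Then there is a set $\Xi\subset\Sigma(\sT)\cap[y_1,y_{4N}]$ with $N$ elements such that
\[
\prod_{\xi'\in\Xi\setminus\{\xi\}}\frac b{|\xi-\xi'|}\le e^{\mathcal EN}\qquad\text{for all }\xi\in\Xi .
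\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:interlace}, $\sT$ has an eigenvalue $\zeta_i\in[y_{2i-1},y_{2i}]$ for $1\le i\le2N$. For $i<j$ we have $\zeta_j-\zeta_i\ge y_{2j-1}-y_{2i}$. All the logarithms are nonnegative, so $\sum_{i\ne j}\log(b/|\zeta_i-\zeta_j|)\le\mathcal EN^2$. For at least $N$ indices $i$, the sum over $j\neq i$ is then at most $\mathcal EN$. Keep $N$ of these indices. Discarding the others does not increase the sums.
\end{proof}

\subsection{Initial stagnation}

The next example consists of clusters of pixels of different sizes. Without interaction between clusters, its eigenvalues would be explicit. To fit order $R^d$ clusters into the cube we must keep most of them at bounded distance from their neighbors, so the interaction is much larger than the gaps between eigenvalues. We control it by subharmonicity in a complex coupling parameter, a device familiar from Herman's work on Lyapunov exponents \cite{Herman}.

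We use the following case of the two-constants theorem \cite[Section 4.3]{Ransford}. If $\Phi\le0$ is subharmonic on the disc $|q|<1/2$, then
\begin{equation}\label{eq:two}
\Phi(0)\le\omega\max_{q\in[1/4,1/3]}\Phi(q).
\end{equation}
Here the absolute constant $\omega>0$ is the harmonic measure at $0$ of the segment $[1/4,1/3]$, in the disc slit along that segment.

\begin{proposition}\label{prop:stall}
For every $d\ge1$ there is $c_1>0$, depending only on $d$, such that $E_t\ge1/2$ whenever $1\le t\le c_1R^d$.
\end{proposition}

\begin{proof}
Set $\mathcal E=128/\omega$ and $B=\lceil20e^{\mathcal E+1}\rceil$. Let $J$ be the least integer with $2^J\ge t+2$, so that $2^J\le4t$. For $1\le g\le J$ put
\[
N_g=2^{J-g},\qquad\rho_g=B^{-g^3}.
\]

\emph{Step 1: the clusters.} Take $\mu=1$ and $\lambda=2^{J+1}$. The clusters of level $g$ are indexed by $a=(g,i)$ with $1\le i\le4N_g$. Cluster $a$ consists of $w_a$ pixels with the same features, where
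\[
\beta_a=\frac{\rho_g}{1+i/(4N_g)}\in[\rho_g/2,\rho_g],\qquad w_a=\frac\lambda{\beta_a}-\lambda+1 .
\]
Each $w_a$ is a positive integer, and $w_a\le2\lambda B^{g^3}$.

Let $k_g$ be the least power of two with $2^{k_g^2/2}\ge18\cdot4^dB^{g^3}$. Assign to each cluster of level $g$ a cube of side $2k_g$. Since $k_g$ is at most $g^{3/2}$ times a constant depending only on $d$, the total volume satisfies
\[
\mathcal V=\sum_g4N_g(2k_g)^d\le C_2t,
\]
with $C_2$ depending only on $d$. Take the smallest cube $[0,2^j]^d$ of volume at least $\mathcal V$. Place the assigned cubes in it as nonoverlapping dyadic subcubes, in order of decreasing size. This is possible because, at each stage, the free region is a nonempty union of dyadic cubes of the current size. Let $y_a\in\Z^d$ be the center of the cube of cluster $a$.

For $q\in[1/4,1/3]$, give cluster $a$ the feature vector $\sqrt{\log(1/q)}\,y_a$. These vectors lie in $[0,4\mathcal V^{1/d}]^d$. We thus have an instance whenever $t\le c_1R^d$, with $c_1=4^{-d}/C_2$.

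Define $\epsilon_{ab}(q)=\lambda^{-1}w_b\,q^{\|y_a-y_b\|^2}$ for $a\ne b$, and $\epsilon_a=\sum_{b\ne a}\epsilon_{ab}$. These are polynomials in $q$. The vectors that are constant on clusters form an invariant subspace of $\Pa^{-1}A$, on which it acts by
\begin{equation}\label{eq:H}
(H(q)u)_a=\beta_a\,\frac{u_a+\sum_{b\ne a}\epsilon_{ab}(u_a-u_b)}{1+\beta_a\epsilon_a}.
\end{equation}

\emph{Step 2: complex coupling.} Now let $q$ be complex with $|q|<1/2$. If $b\neq a$ has level $g$, then $\|y_a-y_b\|\ge k_g$, and so
\[
|\epsilon_{ab}|\le2B^{g^3}2^{-k_g^2/2}\,2^{-\|y_a-y_b\|^2/2}\le\frac{2^{-\|y_a-y_b\|^2/2}}{9\cdot4^d}.
\]
As $\sum_{j\in\Z}2^{-j^2/2}<4$, we obtain $\sum_{b\ne a}|\epsilon_{ab}|\le1/9$. Hence \eqref{eq:H} defines a holomorphic matrix with
\[
|H_{aa}-\beta_a|\le\beta_a/8,\qquad\sum_{b\ne a}|H_{ab}|\le\beta_a/8 .
\]
The Gershgorin discs of level $g$ therefore lie in $\{|z-\rho_g|\le5\rho_g/8\}$. The larger discs $\Omega_g=\{|z-\rho_g|\le3\rho_g/4\}$ are pairwise disjoint. So $H(q)$ has exactly $4N_g$ eigenvalues $z_{g,i}(q)$ in $\Omega_g$, counted with multiplicity, and none on its boundary. Put
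\[
\Delta_g(q)=\prod_{i\ne j}\frac{z_{g,i}(q)-z_{g,j}(q)}{2\rho_g}.
\]
Then $|\Delta_g|\le1$. Also, $\Delta_g$ is holomorphic, since it is a polynomial in the power sums of the $z_{g,i}$, and these are contour integrals of $z^m\tr(zI-H(q))^{-1}$ over $\partial\Omega_g$.

At $q=0$ the eigenvalues are the $\beta_a$. With $M=4N_g$, we have $|\beta_{(g,i)}-\beta_{(g,j)}|/(2\rho_g)\ge|i-j|/(8M)$. For each $i$,
\[
\prod_{j\ne i}|i-j|=(i-1)!\,(M-i)!\ge\frac{(M-1)!}{2^{M-1}}\ge\Big(\frac M{2e}\Big)^{M-1}.
\]
Hence $\log|\Delta_g(0)|\ge-M^2\log(16e)\ge-64N_g^2$. The function
\[
\Phi(q)=\sum_{g=1}^J\frac{\log|\Delta_g(q)|}{g^2N_g^2}
\]
is subharmonic and nonpositive, and $\Phi(0)\ge-128$. By \eqref{eq:two}, some $q\in[1/4,1/3]$ satisfies $\Phi(q)\ge-\mathcal E$. Fix this $q$. Every summand is nonpositive, so
\[
\log|\Delta_g(q)|\ge-\mathcal Eg^2N_g^2\qquad\text{for all }g .
\]

\emph{Step 3: the Lagrange coefficients.} The $z_{g,i}(q)$ are now distinct eigenvalues of $\Pa^{-1}A$, and in particular real. Lemma \ref{lem:select} with $b=2\rho_g$ gives sets $\Xi_g\subset\Sigma(\sT)\cap[\rho_g/4,2\rho_g]$ with $N_g$ elements. Their union $\Xi$ has $2^J-1>t$ elements. Fix $\xi\in\Xi_g$, and split the factors $\xi'/|\xi'-\xi|$ of $|l_\xi|$ according to the level of $\xi'$.
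\begin{itemize}
\item Level $g$ contributes at most $e^{\mathcal Eg^2N_g}$. If $g=J$, this product is empty and equals $1$.
\item At level $g-i$ with $i\ge1$, we have $\xi/\xi'\le8B^{-7i}\le B^{-i}$. Each of the $2^iN_g$ factors is at most $\exp(2B^{-i})$. Together, these levels contribute at most $e^{8N_g/B}$.
\item At levels greater than $g$, we have $\xi'/\xi\le8B^{-3g^2-4}$, so each factor is at most $B^{-3g^2}$. If $g<J$, there are at least $N_g/2$ such factors, and they contribute at most $B^{-g^2N_g}$.
\end{itemize}
For $g<J$ this gives $|l_\xi|\le(e^{\mathcal E+1}/B)^{g^2N_g}\le20^{-N_g}$. For the single element of $\Xi_J$ it gives $|l_\xi|\le e^{8/B}$. Therefore
\[
\sum_{\xi\in\Xi}|l_\xi|\le e^{8/B}+\sum_{N\ge2}N20^{-N}<2,
\]
and Lemma \ref{lem:lagrange} completes the proof.
\end{proof}

\subsection{The superlinear phase}

For larger $t$ we use eigenvalues slightly greater than $1$, which are produced by pairs of pixels with equal features.

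\begin{proposition}\label{prop:tail}
For every $d\ge1$ there is $C_3$, depending only on $d$, such that $E_t\ge\big(C_3(1+t/R^d)\big)^{-t}$ for all $t\ge1$.
\end{proposition}

\begin{proof}
Let $\phi(x)=e^{-\|x\|^2}$, and note that $\|\nabla\phi\|\le1$. Choose $s\ge2$, depending only on $d$, such that
\begin{equation}\label{eq:far}
\sum_{z\in\Z^d\setminus\{0\}}\ \sup_{\|x-sz\|\le1}\big(\phi(x)+\|\nabla\phi(x)\|\big)\le\frac1{10}.
\end{equation}
Call the points of $s\Z^d\cap[0,R-1]^d$ anchors. Their number $M$ is at least $(R/(s+1))^d$. Put $N=t+1$, $k=\lceil4N/M\rceil$, and $\lambda=\mu=1$.

Place $10k$ pixels at each anchor. Distribute $4N$ further pairs of pixels among the anchors, at most $k$ pairs to each. Both pixels of pair $i$ lie at their anchor plus $(r_i,0,\dots,0)$, where the $r_i$ are independent and uniform on $[1/2,1]$. Write $\delta_i$ for the common entry of $D$ on pair $i$. The difference of the two coordinate vectors of that pair is annihilated by $K$. It is thus an eigenvector of $\Pa^{-1}A$, with eigenvalue $y_i=1+1/\delta_i$.

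At most $12k$ pixels belong to each anchor. By \eqref{eq:far}, those belonging to other anchors contribute at most $1.2k$ to $\delta_i$ and to $|\partial\delta_i/\partial r_i|$. Hence
\[
3k\le10k/e\le\delta_i\le14k .
\]
On $[1/2,1]$ we have $2re^{-r^2}\ge0.7$. For $j\ne i$ we have $|\partial\delta_j/\partial r_i|\le2$, and therefore
\[
\frac{\partial(\delta_i-\delta_j)}{\partial r_i}\le-7k+2(k-1)+1.2k+2\le-3k .
\]
Conditioning on all variables except $r_i$ gives $\Pr(|\delta_i-\delta_j|\le kx)\le2x$ for $x>0$. Since $|y_i-y_j|\ge|\delta_i-\delta_j|/(196k^2)$, it follows that $\Pr(k|y_i-y_j|\le x)\le392x$. Integrating this bound,
\[
\mathbb E\log\frac1{k|y_i-y_j|}\le1+\log392<7 .
\]
For some choice of the $r_i$, Lemma \ref{lem:select} therefore applies with $b=1/k$ and $\mathcal E=112$. It gives a set $\Xi\subset\Sigma(\sT)\cap[1,2]$ of $t+1$ elements with
\[
\sum_{\xi\in\Xi}|l_\xi|\le N(2k)^te^{112N}\le(4e^{224}k)^t .
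\]
As $k\le1+8(s+1)^dt/R^d$, Lemma \ref{lem:lagrange} proves the claim.
\end{proof}

For $t>c_1R^d$, Proposition \ref{prop:tail} gives $E_t\ge(cR^d/t)^t$ with $c^{-1}=C_3(1+1/c_1)$. Together with Proposition \ref{prop:stall}, this proves the lower bound in Theorem \ref{th:cg}.

\section{Preconditioning by mean-shift aggregation}\label{sec:new}

Deflating one vector cannot prevent stagnation for order $R^d$ steps. We now add a coarse correction that removes the dependence on $R$ from the spectrum.

\subsection{Construction}

For each window define
\[
\bar x_{\ell,i}=\frac{\sum_j(K_\ell)_{ij}x_{\ell,j}}{\sum_j(K_\ell)_{ij}},\qquad z_{\ell,i}=\frac{x_{\ell,i}+\bar x_{\ell,i}}2 .
\]
The point $\bar x_{\ell,i}$ results from one mean-shift step \cite{FH}, and $z_{\ell,i}$ from half a step. By convexity, $z_{\ell,i}\in[0,R]^d$.

Given $h>0$, partition $[0,R]^d$ into $\lceil\sqrt dR/h\rceil^d$ equal cubes, each of diameter at most $h$. Two pixels belong to the same \emph{aggregate} of window $\ell$ if their points $z_{\ell,\cdot}$ lie in the same cube. Let the columns of $Z_\ell$ be the indicator vectors of the nonempty aggregates. The $D_\ell$-orthogonal projection onto their span is
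\[
\Pi_\ell=Z_\ell(Z_\ell^\top D_\ell Z_\ell)^{-1}Z_\ell^\top D_\ell .
\]
We set
\begin{equation}\label{eq:M}
\widetilde L_\ell=D_\ell-\Pi_\ell^\top K_\ell\Pi_\ell,\qquad\sM=\lambda I+\frac\mu\sL\sum_{\ell=1}^\sL\widetilde L_\ell .
\end{equation}

\subsection{Uniform spectral bounds}

In the next two lemmas we fix a window and omit its index. Thus $K,D,L,\delta_i$ refer to that window alone. Let $W=D^{-1}K$, whose rows are probability vectors with positive entries. The first lemma explains the half step. It rests on Minty's observation \cite{Minty} that the graph of a monotone map is well parametrized by the sum of argument and value. Its second inequality follows the argument of Bretagnolle and Huber \cite{BH}.

\begin{lemma}\label{lem:rows}
Let $i,i'$ share an aggregate, and put $p_j=W_{ij}$ and $q_j=W_{i'j}$. Then
\[
\sum_j\frac{(p_j-q_j)^2}{p_j+q_j}\le h^2,\qquad\sum_j\frac{p_jq_j}{p_j+q_j}\ge\frac12e^{-h^2}.
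\]
\end{lemma}

\begin{proof}
The difference $\log(p_j/q_j)-2\langle x_i-x_{i'},x_j\rangle$ does not depend on $j$. Using $\sum_j(p_j-q_j)=0$ and $4\langle a,b\rangle\le\|a+b\|^2$, we obtain
\begin{equation}\label{eq:KL}
\sum_j(p_j-q_j)\log\frac{p_j}{q_j}=2\langle x_i-x_{i'},\bar x_i-\bar x_{i'}\rangle\le2\|z_i-z_{i'}\|^2\le2h^2 .
\end{equation}
The logarithmic mean is at most the arithmetic mean, so $(a-b)^2/(a+b)\le\frac12(a-b)\log(a/b)$ for $a,b>0$. This proves the first inequality.

By Jensen's inequality, $\log\sum_j\sqrt{p_jq_j}\ge-\frac12\sum_jp_j\log(p_j/q_j)$. Add the same inequality with $p$ and $q$ exchanged, and use \eqref{eq:KL}. With Cauchy--Schwarz this gives
\[
e^{-h^2}\le\Big(\sum_j\sqrt{p_jq_j}\Big)^2\le2\sum_j\frac{p_jq_j}{p_j+q_j}.\qedhere
\]
\end{proof}

Define
\[
c_-(h)=\max\{1-2h,\ e^{-h^2}/13\},\qquad c_+(h)=\min\{1+\sqrt2h,\ 2\}.
\]

\begin{lemma}\label{lem:window}
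We have $0\preceq c_-(h)\widetilde L\preceq L\preceq c_+(h)\widetilde L$.
\end{lemma}

\begin{proof}
For $y\in\R^n$, the pairwise formula for a variance reads
\[
\|(I-\Pi)y\|_D^2=\sum_{\mathcal A}\frac{\sum_{i,i'\in\mathcal A}\delta_i\delta_{i'}(y_i-y_{i'})^2}{2\sum_{i\in\mathcal A}\delta_i},
\]
where $\mathcal A$ runs over the aggregates. Consequently,
\begin{equation}\label{eq:var}
(y_i-y_{i'})^2\le s_i+s_{i'}\text{ within every aggregate}\quad\Longrightarrow\quad\|(I-\Pi)y\|_D^2\le\sum_i\delta_is_i .
\end{equation}
Fix $u$ and write $w=\Pi u$, $v=u-w$, $\alpha=\|w\|_L$, and $\beta=\|v\|_D$. Since $v^\top Dw=0$,
\begin{equation}\label{eq:split}
u^\top\widetilde Lu=\alpha^2+\beta^2,\qquad u^\top Lu=\alpha^2+\beta^2-2v^\top Kw-v^\top Kv .
\end{equation}
In particular, $\widetilde L\succeq0$.

\emph{The bounds $1-2h$ and $1+\sqrt2h$.} Let $y\in\R^n$, and let $g\in\R^n$ be constant on aggregates. In the notation of Lemma \ref{lem:rows},
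\[
(Wy)_i-(Wy)_{i'}=\sum_j(p_j-q_j)(y_j-g_i).
\]
By Cauchy--Schwarz and that lemma, the square of this number is at most $h^2\sum_j(p_j+q_j)(y_j-g_i)^2$. As $g_i=g_{i'}$, \eqref{eq:var} gives
\[
\|(I-\Pi)Wy\|_D^2\le h^2\sum_{i,j}K_{ij}(y_j-g_i)^2 .
\]
The right side equals $h^2\beta^2$ for $(y,g)=(v,0)$, and $2h^2\alpha^2$ for $(y,g)=(w,w)$. Since $v^\top Ky=v^\top D(I-\Pi)Wy$, we deduce
\[
0\le v^\top Kv\le h\beta^2,\qquad|v^\top Kw|\le\sqrt2\,h\alpha\beta .
\]
Insert these in \eqref{eq:split}. The inequalities $2\alpha\beta\le\alpha^2+\beta^2$ and $2\sqrt2\alpha\beta\le2\alpha^2+\beta^2$ yield
\[
(1-2h)(\alpha^2+\beta^2)\le u^\top Lu\le(1+\sqrt2h)(\alpha^2+\beta^2).
\]

\emph{The bounds $e^{-h^2}/13$ and $2$.} From $L\preceq D$ we have $\|v\|_L\le\beta$. Hence $\|u\|_L^2\le(\alpha+\beta)^2\le2(\alpha^2+\beta^2)$. For the lower bound, sum over $j$ the elementary inequality
\[
\frac{p_jq_j}{p_j+q_j}(u_i-u_{i'})^2\le p_j(u_i-u_j)^2+q_j(u_{i'}-u_j)^2 .
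\]
By Lemma \ref{lem:rows}, the hypothesis of \eqref{eq:var} holds for $y=u$ with $s_i=2e^{h^2}\sum_jW_{ij}(u_i-u_j)^2$. Thus $\beta^2\le4e^{h^2}\|u\|_L^2$. It follows that $\alpha\le\|u\|_L+\beta\le3e^{h^2/2}\|u\|_L$, and so $\alpha^2+\beta^2\le13e^{h^2}\|u\|_L^2$.
\end{proof}

\begin{theorem}\label{th:uniform}
For every instance and every $h>0$, the matrix $\sM$ in \eqref{eq:M} is positive definite. It differs from the diagonal matrix $\Ph$ by a matrix of rank at most $\sL\lceil\sqrt dR/h\rceil^d$, and
\[
\Sigma(\sM^{-1}A)\subset[c_-(h),c_+(h)].
\]
In particular, $\kappa(\sM^{-1}A)\le26e^{h^2}$ for all $h>0$, and $\kappa(\sM^{-1}A)<3$ for $h=1/4$.
\end{theorem}

\begin{proof}
The rank of $\Ph-\sM$ is at most the total number of aggregates. Average Lemma \ref{lem:window} over the windows and multiply by $\mu$. Since $c_-\le1\le c_+$, adding $\lambda I$ gives $\sM\succeq\lambda I$ and $c_-\sM\preceq A\preceq c_+\sM$. For $h=1/4$ we have $c_+/c_-=2+1/\sqrt2$.
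\end{proof}

The enclosure contains the whole spectrum, including the eigenvalue of the constant vector, so no change of basis is needed.

\begin{remark}[Applying $\sM^{-1}$]
Let $r$ be the total number of aggregates. Put $Y_\ell=D_\ell Z_\ell(Z_\ell^\top D_\ell Z_\ell)^{-1}$ and $Y=[Y_1,\dots,Y_\sL]$. The matrix $Y$ has $\sL$ nonzero entries per row. Let $G$ be block diagonal with blocks $\sL^{-1}Z_\ell^\top K_\ell Z_\ell$. Then $\sM=\Ph-\mu YGY^\top$, and the Woodbury formula gives
\[
\sM^{-1}=\Ph^{-1}+\mu\Ph^{-1}YG\big(I-\mu Y^\top\Ph^{-1}YG\big)^{-1}Y^\top\Ph^{-1}.
\]
Forming $Y$ and $G$ takes $\sL(d+1)+r$ products of a vector with a single subkernel $K_\ell$. Neither matrix depends on $\lambda$ or $\mu$, so both can be reused while these parameters are learned. Each new pair $(\lambda,\mu)$ costs $O(\sL^2n+r^3)$ operations, and each application of $\sM^{-1}$ costs $O(\sL n+r^2)$.
\end{remark}

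\begin{remark}[Why the points are shifted]
Aggregates of diameter $h$ in the original features do not give a uniform bound. Take $d=\sL=1$ and, up to translation, let one aggregate consist of two pixels at $\pm h/2$. Place $N=\lceil e^{(s+h/2)^2}\rceil$ pixels at each of $\pm s$, and let $u_i$ be the sign of $x_i$. Then
\[
u^\top Lu=4\big(e^{-h^2}+2Ne^{-(s+h/2)^2}+N^2e^{-4s^2}\big)
\]
stays bounded as $s\to\infty$. By \eqref{eq:split}, however, $u^\top\widetilde Lu\ge2Ne^{-(s-h/2)^2}\ge2e^{2sh}$.
\end{remark}

\subsection{Comparison with other low-rank corrections}

Taking $h=\sqrt dR/p$ for an integer $p\ge1$, Theorem \ref{th:uniform} gives rank at most $r=\sL p^d$ and
\[
\kappa(\sM^{-1}A)\le26\exp\big(dR^2(\sL/r)^{2/d}\big).
\]
No other choice of diagonal and correction improves the order $R^2r^{-2/d}$ of this exponent.

\begin{proposition}\label{prop:rank}
For every integer $r\ge1$ there is an instance with the following property. Every symmetric positive definite matrix $\sM'$ that is a diagonal matrix plus a matrix $F$ of rank at most $r$ satisfies
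\[
\kappa(\sM'^{-1}A)\ge2^{-d-3}\exp\big(R^2(2r)^{-2/d}\big).
\]
\end{proposition}

\begin{proof}
Use the instance of Proposition \ref{prop:pairs} with $k=2r$. We may assume $s\ge1$ there, since otherwise the claimed bound is below $1$. Given a number $c_a$ for each pair $a$, let $u^\pm$ have entries $(c_a,\pm c_a)$ on that pair. There are more than $2r$ pairs, so some nonzero choice gives $Fu^+=Fu^-=0$. Then $\|u^+\|_{\sM'}=\|u^-\|_{\sM'}$ and $\|u^+\|=\|u^-\|$. The edges inside the pairs give $\|u^-\|_A^2\ge2\mu\|u^-\|^2$, while \eqref{eq:pairs} gives $\|u^+\|_A^2\le\mu\eps_{2r}\|u^+\|^2$. The ratio of the two Rayleigh quotients is at least $2/\eps_{2r}$.
\end{proof}

In particular, a condition number below $3$ on all instances requires rank at least a constant times $R^d$ as $R\to\infty$. For fixed $d$ and $\sL$, Theorem \ref{th:uniform} attains this order.

\section{Conclusions}\label{sec:conc}

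The enclosure \eqref{eq:old} can be replaced by explicit bounds on every eigenvalue that depend only on the window size and the range of the features. For $d\ge3$, these bounds and the matching examples determine the worst-case iteration count of deflated Jacobi CG up to constant factors. Aggregation after half a mean-shift step gives a condition number below $3$ on every instance, with a coarse problem whose size is bounded independently of the number of pixels.

Several questions remain. For $d\le2$, the upper bound with exponent $3$ and the lower bound with exponent $d$ both hold, but we have not determined the sharp order. The constants in Theorem \ref{th:cg} are not optimized, and the theorem does not predict the small iteration counts reported in \cite{MPG}. Rounding and NFFT errors are outside our analysis. We have not tested $\sM$ numerically; its coarse problem can be large, so its practical benefit will depend on the data and on how often the setup is reused.

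\end{document}
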